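# The smoothed complexity of a projection algorithm for doubly nonnegative programming with perturbed costs is of order 1/ε

Claude

*Autonomous unpublished manuscript*

**Abstract** The projection algorithm of Chang, Bai, Liu and Deng solves convex quadratic semidefinite programs with nonnegative constraints. In the worst case it needs order $\varepsilon^{-2}$ iterations to bring the KKT residual below $\varepsilon$. We study the unmodified algorithm, with fixed admissible parameters, on $n\times n$ problems perturbed at scale $s$. Our upper bounds are expectations over the event that the starting point, the scaled cost and some scaled KKT point have norm at most $R$.

If only the cost is perturbed, by independent noise of bounded density, the expected number of iterations is $O((1+n^2R/s)R/\varepsilon)$. Neither nondegeneracy nor strict complementarity is assumed. The exponent of $\varepsilon$ is optimal even for projection onto the doubly nonnegative cone: for $n=\Theta(\log(1/\varepsilon))$, every cost matrix in a ball of radius $\Omega(n^{-4})$ requires $\Omega(1/\varepsilon)$ iterations from the standard starting point. If the cost, the right-hand side and the entrywise lower bounds all receive Gaussian noise, the expected number falls to $O((1+n^2R^2/s^2)\log(2+s/\varepsilon))$. This last bound follows from a sharp estimate for arbitrary averaged operators.

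**Keywords** Quadratic semidefinite programming · Doubly nonnegative cone · Three-operator splitting · Smoothed analysis · Averaged operator

**Mathematics Subject Classification** 90C22 · 90C25 · 65K05 · 47H09 · 68Q25

## 1 Introduction

This paper concerns the convex quadratic semidefinite program (CQSDP)
$$\min\ \tfrac12\langle X,\varphi(X)\rangle+\langle C,X\rangle\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\in\mathcal S^n_+,\quad X-L\in\mathcal N^n. \tag{1}$$
Here $\mathcal S^n_+$ and $\mathcal N^n$ are the cones of positive semidefinite and of entrywise nonnegative matrices in the space $\mathcal S^n$ of symmetric matrices. The maps $\mathcal A:\mathcal S^n\to\mathbb R^m$ and $\varphi:\mathcal S^n\to\mathcal S^n$ are linear, and $\varphi$ is self-adjoint and positive semidefinite. The main case is $L=0$, where $X$ lies in the doubly nonnegative cone $\mathcal D^n=\mathcal S^n_+\cap\mathcal N^n$. The KKT conditions are
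$$\begin{gathered}\mathcal A(X)=b,\qquad \varphi(X)+C=\mathcal A^*(y)+Z+S,\\ X,Z\in\mathcal S^n_+,\quad X-L,\,S\in\mathcal N^n,\quad \langle X,Z\rangle=\langle X-L,S\rangle=0.\end{gathered} \tag{2}$$

Large instances are commonly solved by variants of the alternating direction method of multipliers (ADMM) that project onto the two cones separately [1,2,3]. The algorithm of Chang, Bai, Liu and Deng [1] is of this kind. It is a form of Davis–Yin splitting [4] and reduces to a relaxed two-block ADMM when $\varphi=0$. Its squared residual is $o(1/k)$ [1,5], which guarantees accuracy $\varepsilon$ after order $\varepsilon^{-2}$ iterations. The experiments in [1], however, reach a relative accuracy of $10^{-6}$ in hundreds or thousands of iterations. This raises the question of how many iterations a typical instance needs.

Local linear convergence of related methods is known under error bounds [6] and, for linear semidefinite programs, under strict complementarity [7,8]. Such results do not bound the time before the linear phase begins. Kang and Yang [9] describe slow regions created by the solution sets of nearby problems, and Cui, Liang, Sun and Toh [10] study the degeneracy of projection onto $\mathcal D^n$. Halpern's iteration attains order $1/\varepsilon$ in the worst case [11], but it is a different algorithm.

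Smoothed analysis [12] models a typical instance as a random perturbation of an arbitrary one. High-probability bounds polynomial in the dimension and $\log(1/\varepsilon)$ were proved by Anagnostides and Sandholm [13] for gradient methods on perturbed matrix games, and by Xiong [14] for a restarted primal-dual method on random linear programs. Both settings are polyhedral, and both randomize the coefficient matrix. In combinatorial relaxations of the form (1), the constraints are exact and only the cost can reasonably be treated as noisy.

We prove the following results for fixed parameters. The upper bounds are taken over the event, defined in Section 3, that the problem has size at most $R$.

- (1). A random cost improves the complexity from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ in expectation, for arbitrary fixed constraints. The constant is polynomial in $n$, $R$ and $1/s$ (Theorem 1).
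- (2). The cone $\mathcal D^n$ alone prevents a better exponent. With $\varphi$ the identity and no equations, there is a ball of cost matrices of inverse polynomial radius on which the residual stays above $5^{-n}$, up to a constant, for exponentially many iterations (Theorem 2). Thus the smoothed complexity is not polynomial in $n$ and $\log(1/\varepsilon)$.
- (3). The obstruction disappears when $C$, $b$ and $L$ all receive Gaussian noise (Theorem 4). More generally, a Gaussian shift of any averaged operator on $\mathbb R^d$ has expected complexity $O((1+dR^2/s^2)\log(2+s/\varepsilon))$ (Theorem 3). The factor $dR^2/s^2$ is sharp when the starting point may depend on the shift.

Section 2 collects standard facts, and Section 3 states the algorithm. Sections 4, 5 and 6 prove the three results in turn. Section 7 concludes.

## 2 Preliminaries

Norms are Euclidean or Frobenius norms, and $\Pi_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$. The facts in this section can be found in [15].

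Let $\mathcal K$ be a self-dual cone. Every $z$ has a unique decomposition $z=x-u$ with $x,u\in\mathcal K$ and $\langle x,u\rangle=0$. Here $x=\Pi_{\mathcal K}(z)$, and both $x$ and $u$ are nonexpansive functions of $z$.

An operator $\mathcal G:\mathbb R^d\to\mathbb R^d$ is *averaged with constant* $\kappa\in(0,1]$ if
$$\|\mathcal Gz-\mathcal Gz'\|^2+\kappa\|(z-\mathcal Gz)-(z'-\mathcal Gz')\|^2\le\|z-z'\|^2\qquad\forall z,z'.$$
Adding a constant vector to $\mathcal G$ preserves this property. Consider an orbit $z^{k+1}=\mathcal Gz^k$ with steps $h^k=z^k-z^{k+1}$. The distance $\|z^{j+i}-z^{k+i}\|$ is nonincreasing in $i$, so $\|h^k\|$ is nonincreasing. Telescoping gives
$$\kappa\sum_{i\ge0}\|h^{j+i}-h^{k+i}\|^2\le\|z^j-z^k\|^2. \tag{3}$$
If $z^*$ is a fixed point, then $\|z^k-z^*\|$ is nonincreasing and
$$\kappa\sum_{k\ge0}\|h^k\|^2\le\|z^0-z^*\|^2. \tag{4}$$
The operator $\mathcal M=\mathcal I-\mathcal G$ is continuous and monotone. By Minty's theorem, $\mathcal M+\beta\mathcal I$ is a homeomorphism of $\mathbb R^d$ for each $\beta>0$.

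We write $\mathbb E[N;B]$ for the expectation of $N$ times the indicator of an event $B$.

## 3 Reformulation and the Projection Method

Let $\lambda$ be the largest eigenvalue of $\varphi$. The following assumption is in force throughout. Its parameter range is that of [1].

**Assumption 1** *The map $\mathcal A$ is surjective, with $m=0$ allowed. The parameters $\sigma>0$ and $\rho>0$ are fixed and satisfy $\sigma\lambda<2$ and $\rho<2-\sigma\lambda/2$.*

Unless stated otherwise, $c$ and the constants in $O(\cdot)$ are positive, depend only on $\sigma,\rho,\lambda$, and may change between occurrences.

### 3.1 The algorithm

For $x=(X,Y)\in\mathcal S^n\times\mathcal S^n$, put
$$Qx=(\varphi(X),0),\qquad \theta(x)=\tfrac12\langle x,Qx\rangle+\langle C,X\rangle,\qquad \mathcal Hx=(X-Y,\mathcal A(X)).$$
Problem (1) is the minimization of $\theta$ over $\mathcal K\cap\mathcal E$, where $\mathcal K=\mathcal S^n_+\times\mathcal N^n$ and $\mathcal E=\{x:\mathcal Hx=(L,b)\}$. Let $P$ be the orthogonal projector onto $\ker\mathcal H$, and let $P^\perp=\mathcal I-P$. With each point $z$ we associate
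$$x=(X,Y)=\Pi_{\mathcal K}(z),\qquad u=\sigma(Z,S)=x-z,$$
$$p=x-\Pi_{\mathcal E}(x),\qquad q=P(\sigma\nabla\theta(x)-u),\qquad v(z)=p+q.$$
The pairs $(X,Z)$ and $(Y,S)$ satisfy their cone and complementarity conditions exactly. The vectors $p$ and $q$ are orthogonal, and
$$\|p\|=\operatorname{dist}(x,\mathcal E)\ge\frac{\|X-Y-L\|}{\sqrt2},\qquad \|q\|=\frac{\sigma}{\sqrt2}\min_y\|\varphi(X)+C-\mathcal A^*(y)-Z-S\|. \tag{5}$$
So $\|v(z)\|$ is a KKT residual. It vanishes exactly at the points $(X-\sigma Z,\ X-L-\sigma S)$ given by solutions of (2).

**Algorithm 1** *Choose $z^0$, and for $k\ge0$ set $z^{k+1}=\mathcal T(z^k):=z^k-\rho\,v(z^k)$.*

**Remark 1** We have $v(z)=x-\Pi_{\mathcal E}(2x-z-\sigma\nabla\theta(x))$, so $\mathcal I-v$ is the Davis–Yin operator. For $L=0$, Algorithm 1 is the method of [1] written in the affine variable of [1, Theorem 3(i)]. When $m=0$, the starting point used in [1] corresponds to $z^0=-\frac\sigma2(C,C)$.

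### 3.2 Properties

The next lemma is a form of the averagedness inequality of [4]. The symbol $\Delta$ denotes the difference of a quantity at two points.

**Lemma 1** *There is $\gamma>0$, depending only on $\rho$ and $\sigma\lambda$, such that*
$$\|\Delta\mathcal T\|^2+\gamma\big(\|\Delta v\|^2+\sigma\langle Q\Delta x,\Delta x\rangle\big)\le\|\Delta z\|^2. \tag{6}$$

*Proof.* The two projections in Remark 1 give $\langle\Delta x,\Delta z-\Delta x\rangle\ge0$ and
$$\langle\Delta x-\Delta v,\ \Delta x+\Delta v-\Delta z-\sigma Q\Delta x\rangle=0.$$
Put $e=(\sigma\langle Q\Delta x,\Delta x\rangle)^{1/2}$, so that $\sigma\|Q\Delta x\|\le\sqrt{\sigma\lambda}\,e$. Adding the two relations yields $\langle\Delta v,\Delta z\rangle\ge\|\Delta v\|^2+e^2-\sqrt{\sigma\lambda}\,e\|\Delta v\|$. Hence
$$\|\Delta z\|^2-\|\Delta\mathcal T\|^2\ge\rho\big[(2-\rho)\|\Delta v\|^2-2\sqrt{\sigma\lambda}\,e\|\Delta v\|+2e^2\big].$$
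The quadratic form is positive definite because $2(2-\rho)>\sigma\lambda$. □

Thus $\mathcal T$ is averaged and $r_k=\|v(z^k)\|$ is nonincreasing. Define
$$N(\varepsilon)=\#\{k:r_k>\varepsilon\},\qquad N_r=\#\{k:r/2<r_k\le r\}.$$
Then $N(\varepsilon)$ is the number of iterations needed for accuracy $\varepsilon$, and
$$N(\varepsilon)=\sum_{j\ge1}N_{2^j\varepsilon}. \tag{7}$$

Let $B_R$ be the event that $\|z^0\|\le R$, $\sigma\|C\|\le R$, and $\mathcal T$ has a fixed point $z^*$ with $\|z^*\|\le R$. The starting point may be any measurable function of the data. On $B_R$,
$$\|z^k-z^*\|\le2R,\qquad \|z^k\|\le3R,\qquad r_k\le \frac{cR}{\sqrt{k+1}}. \tag{8}$$

**Remark 2** The order $\varepsilon^{-2}$ given by (8) is attained with $n=2$ and $R=O(1)$. Take $\varphi=0$, $L=0$, $C=\operatorname{diag}(1,0)$ and the equation $X_{11}\cos\omega+X_{22}\sin\omega=\sin\omega$, with $\omega>0$ small. Both components of one fixed point $z^*$ equal $\operatorname{diag}(-\sigma/2,1)$. The plane of pairs of equal diagonal matrices is invariant. In this plane, within distance $\min\{1,\sigma/2\}$ of $z^*$, direct computation gives
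$$\|v(z)\|^2=\langle v(z),z-z^*\rangle=\sin^2\omega\,\|z-z^*\|^2.$$
An orbit starting at that distance therefore has $r_k\ge c\omega$ for $k\le\omega^{-2}$.

## 4 Convergence Analysis with a Perturbed Cost

The slow orbit in Remark 2 rotates between a primal and a dual direction. We first show that $N_r$ can exceed order $R/r$ only if the primal iterates are far from the solution. We then show that a random cost makes this unlikely.

### 4.1 A deterministic estimate

**Lemma 2** *On $B_R$, let $x^*=\Pi_{\mathcal K}(z^*)$ and $a=\sup\{\|x^k-x^*\|:r_k\le r\}$. Then*
$$N_r\le c\Big(\frac Rr+\frac{a^2}{r^2}\Big).$$

*Proof.* Assume $J=N_r\ge1$, so $r\le cR$ by (8). Renumber the iterates so that those counted are $0,\dots,J-1$. Let $\Delta$ denote the change from index $k$ to $k+1$. Summing (6) over consecutive iterates and using the Cauchy–Schwarz inequality, we obtain
$$D:=\sum_{k<J}\big(\|\Delta v^k\|+\sigma\|Q\Delta x^k\|\big)\le cr\sqrt J. \tag{9}$$

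*The dual residual.* By the definition of $q$,
$$\zeta^k:=P(z^k-z^*)=P(\mathcal I-\sigma Q)(x^k-x^*)+q^k.$$
Since $\sigma\lambda<2$, we have $\|\zeta^k\|\le a+r$. Also $\rho q^k=\zeta^k-\zeta^{k+1}$. Summation by parts gives
$$\rho\sum_{k<J}\|q^k\|^2=\langle q^0,\zeta^0\rangle-\langle q^J,\zeta^J\rangle+\sum_{k<J}\langle\Delta q^k,\zeta^{k+1}\rangle\le(a+r)(2r+D). \tag{10}$$

*The primal residual.* We have
$$p^k=P^\perp(x^k-x^*),\qquad \rho p^k=P^\perp\Delta u^k-\Delta p^k,\qquad P\Delta u^k=\sigma PQ\Delta x^k-\Delta q^k.$$
Complementarity gives $\langle x^{k+1},\Delta u^k\rangle=-\langle x^{k+1},u^k\rangle\le0$. Consequently,
$$\begin{aligned}\rho\|p^k\|^2&=\langle x^{k+1}-x^*,\Delta u^k-P\Delta u^k\rangle-\langle p^{k+1}+\rho p^k,\Delta p^k\rangle\\&\le-\langle x^*,\Delta u^k\rangle+a\big(\sigma\|Q\Delta x^k\|+\|\Delta q^k\|\big)+3r\|\Delta p^k\|.\end{aligned}$$
The first term telescopes, and $\langle x^*,u^J\rangle\ge0$. Hence
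$$\rho\sum_{k<J}\|p^k\|^2\le\langle x^*,u^0\rangle+(a+3r)D. \tag{11}$$

To bound the boundary term, put $\xi=x^0-x^*$ and $u^*=x^*-z^*$. Using $\langle x^0,u^*\rangle\ge0$ and $P(u^*-u^0)=q^0-\sigma PQ\xi$, we get
$$\langle x^*,u^0\rangle\le\langle\xi,u^*-u^0\rangle=\langle p^0,u^*-u^0\rangle+\langle\xi,q^0\rangle-\sigma\langle\xi-p^0,Q\xi\rangle\le8Rr.$$
Now (9)–(11) imply $\rho Jr^2/4\le8Rr+c(a+r)r\sqrt J$. Solving for $J$ and using $r\le cR$ proves the lemma. □

### 4.2 Approximate minimizers under a random cost

**Lemma 3** *Let $F$ be a proper closed convex function on $\mathbb R$ whose domain lies in an interval of length $\ell$, and let $\eta>0$. Let $w(t)$ be the length of the interval $I_t$ of $\eta$-minimizers of $\xi\mapsto F(\xi)+t\xi$. Then*
$$\int_{\mathbb R}w(t)^2\,dt\le128\,\eta\ell.$$

*Proof.* Fix $\xi$. Let $T_\xi$ be the set of $t$ such that $w(t)>0$ and $\xi$ lies in the middle half of $I_t$, and suppose it is nonempty. The function $G(h)=F(\xi+h)+F(\xi-h)-2F(\xi)$ is convex and nondecreasing for $h\ge0$, with $G(0)=0$.

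For $t\in T_\xi$, let $F_t$ be the tilted function minus its minimum, and write $w=w(t)$. The point $\xi$ is a convex combination of an endpoint of $I_t$ and a minimizer, with weight at least $1/4$ on the minimizer. Therefore
$$0\le F_t(\xi)\le3\eta/4,\qquad F_t(\xi\pm w/4)\le\eta,\qquad F_t(\xi\pm w)>\eta.$$
It follows that $G(w/4)\le2\eta<4G(w)\le G(4w)$. Since $G$ does not depend on $t$, we have $w(t)\le16w(t')$ for all $t,t'\in T_\xi$.

Let $w_*=\inf_{T_\xi}w>0$. For $t\in T_\xi$, both points $\xi\pm w_*/4$ lie in $I_t$, so
$$|F(\xi+w_*/4)-F(\xi-w_*/4)+tw_*/2|\le\eta.$$
Thus $T_\xi$ lies in an interval of length $4\eta/w_*$, and $\int_{T_\xi}w\,dt\le64\eta$. Integration over $\xi$ gives $\int w^2/2\,dt\le64\eta\ell$. □

We apply this lemma to one entry of $C$ at a time, conditioning on the others, as in the isolation arguments of discrete optimization [16].

**Theorem 1** *Fix $\varphi,\mathcal A,b,L$. Let the entries $C_{ij}$, $i\le j$, be independent with densities bounded by $1/s$. Then, for all $R,\varepsilon>0$,*
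$$\mathbb E[N(\varepsilon);B_R]\le c\Big(1+\frac{n^2R}{s}\Big)\frac R\varepsilon.$$

*Proof.* Fix $r>0$. The compact convex set
$$\Omega=\{x\in\mathcal K:\|x\|\le3R,\ \operatorname{dist}(x,\mathcal E)\le r\}$$
does not depend on $C$. We may assume it is nonempty, since otherwise $B_R$ is empty.

On $B_R$, consider any $z$ with $\|z\|\le3R$ and $\|v(z)\|\le r$. Then $x\in\Omega$ and $\|\sigma\nabla\theta(x)-u\|\le10R$. For $x'\in\Omega$, convexity and $\langle u,x'-x\rangle\ge0$ give
$$\sigma\theta(x')-\sigma\theta(x)\ge\langle\sigma\nabla\theta(x)-u,x'-x\rangle\ge-r\cdot6R-10R\cdot2r,$$
where we split the inner product using $P$ and $P^\perp$. So $x^*$ and all $x^k$ with $r_k\le r$ are $\eta$-minimizers of $\sigma\theta$ on $\Omega$, with $\eta=26Rr$.

Let $w_{ij}$ be the width of this set of $\eta$-minimizers in the coordinate $X_{ij}$. Condition on all the independent entries except $C_{ij}$. That entry contributes $tX_{ij}$ to $\sigma\theta$, where $t=\sigma C_{ii}$ or $t=2\sigma C_{ij}$. The density of $t$ is at most $1/(\sigma s)$. Minimizing the remaining terms over $\{x\in\Omega:X_{ij}=\xi\}$ defines a closed convex function $F(\xi)$ with domain in $[-3R,3R]$, and $w_{ij}=w(t)$. Lemma 3 gives
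$$\mathbb E\,w_{ij}^2\le cR^2r/s.$$

By (5), $\|Y^k-Y^*\|\le\|X^k-X^*\|+\sqrt2\,r$ whenever $r_k\le r$. Hence $a^2\le3\sum_{i,j}w_{ij}^2+4r^2$ in Lemma 2. Since $N_r=0$ on $B_R$ unless $r\le cR$, we obtain
$$\mathbb E[N_r;B_R]\le c(1+n^2R/s)R/r.$$
Summing the geometric series in (7) finishes the proof. □

**Remark 3** For bounded noise, $B_R$ is often certain. Let $L=0$, and suppose that all feasible matrices have norm at most $D$. Suppose also that some feasible $X^\circ\succeq\mu I$ has all entries at least $\mu>0$, apart from those fixed by an equation $X_{ij}=0$. The entries of $S$ at those positions can be absorbed into $y$. The identity $\langle Z+S,X^\circ\rangle=\langle\varphi(X)+C,X^\circ-X\rangle$ then gives a KKT point with
$$\|Z\|+\|S\|\le2D(\lambda D+\|C\|)/\mu.$$
For the stable set and binary quadratic relaxations tested in [1], $D$ and $1/\mu$ are polynomial in $n$. In the first case take a small perturbation of $I/n$. In the second take the moment matrix of the uniform distribution on the binary cube.

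## 5 A Lower Bound on the Doubly Nonnegative Cone

Badly scaled constraints already show that the order $1/\varepsilon$ in Theorem 1 is exact. For $n=1$, $L=0$, the equation $X=\varepsilon$ and $z^0=(-1,-1)$, the residual equals $\sqrt2\,\varepsilon$ for at least $1/(\rho\varepsilon)$ iterations, whatever the cost. A perturbation of $b$ destroys that example. We now show that the same delay occurs with no equations at all.

In this section $\varphi=\mathcal I$, $m=0$ and $L=0$, so (1) asks for $\Pi_{\mathcal D^n}(-C)$. We assume that $n$ is sufficiently large. Relations (5) and (6) give
$$2\|v(z)\|^2=\|X-Y\|^2+\sigma^2\|X+C-Z-S\|^2, \tag{12}$$
$$\|\Delta X\|^2\le c\,\|\Delta v\|\,\|\Delta z\|. \tag{13}$$

### 5.1 The instance

The construction uses the exponential decay of the inverse of a diagonally dominant tridiagonal matrix. Let $M=\{2,\dots,n-1\}$ and $E=\{1,n\}$. Let $\Gamma$ consist of the positions $(i,j)$ with $|i-j|\le1$, together with $(1,3)$ and $(3,1)$. Put $\Gamma^+=\Gamma\cup\{(1,n),(n,1)\}$.

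Let $B$ be the tridiagonal matrix indexed by $M$ with diagonal entries $4$ and adjacent entries $1$. Then $2I\preceq B\preceq6I$. By the three-term recurrence, increasing $n$ by one multiplies $\det B$ by a factor in $[3,4]$. For $0\le\delta\le1/n$, define
$$F_\delta=\big[\,e_2+\delta B^{-1}e_3,\ \ I,\ \ B^{-1}e_{n-1}\big],\qquad X^\delta=F_\delta^TBF_\delta,\qquad \tau=\frac{\delta}{\det B}.$$
The matrix $X^\delta$ is positive semidefinite of rank $n-2$ and vanishes off $\Gamma^+$. Its middle block is $B$, and
$$X^\delta_{12}=4,\qquad X^\delta_{13}=1+\delta,\qquad X^\delta_{n-1,n}=1,\qquad |X^\delta_{1n}|=4\tau.$$
Write $\bar X$ for this matrix at $\delta=0$. It vanishes off $\Gamma$, its entries on $\Gamma$ are at least $1/6$, and its first two rows coincide. Also $\|X^\delta-\bar X\|=O(\delta)$.

Let $\bar Z$ be the orthogonal projector onto $\ker\bar X$. Let $\bar S$ equal $0$ on $\Gamma$ and $1$ elsewhere. For $\|X-\bar X\|\le1$, define an $n\times2$ matrix $W=W(X)$, with columns indexed by $E$, and a number $\chi(X)$ by
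$$W_{EE}=I,\qquad W_{ME}=-X_{MM}^{-1}X_{ME},\qquad \chi(X)=X_{1n}-X_{1M}X_{MM}^{-1}X_{Mn}.$$

**Lemma 4** *On the ball $\|X-\bar X\|\le1$ the following statements hold, with absolute constants.*

*(i). The maps $W$ and $\chi$ are bounded and Lipschitz. If $\operatorname{rank}X\le n-2$, then $XW=0$ and $\chi(X)=0$.*

*(ii). If $Z\in\mathcal S^n$ and $XZ=0$, then $Z=WZ_{EE}W^T$ and*
$$\|Z-\bar Z\|=O\big(\|X-\bar X\|+\|Z_{EE}-\bar Z_{EE}\|\big).$$

*(iii). If $Y$ vanishes off $\Gamma$ and $\|Y-X^\delta\|\le\delta/10$, then $\tau\le|\chi(Y)|\le8\tau$.*

*Proof.* (i). On the ball, $X_{MM}\succeq I$ and $\|X_{ME}\|\le6$, which gives the first claim. The rows of $XW$ indexed by $M$ vanish. The other two rows form the Schur complement of $X_{MM}$, whose off-diagonal entry is $\chi(X)$. This complement vanishes when $\operatorname{rank}X\le n-2$.

(ii). The rows of $XZ=0$ indexed by $M$ give $Z=WZ_{E\,\cdot}$. Symmetry then gives $Z=WZ_{EE}W^T$. Subtract the same identity for $\bar Z$ and use (i).

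(iii). The cofactor formula for the inverse of the tridiagonal matrix $Y_{MM}$ gives
$$|\chi(Y)|=\frac{|Y_{13}Y_{22}-Y_{12}Y_{23}|}{\det Y_{MM}}\prod_{i=3}^{n-1}|Y_{i,i+1}|.$$
The numerator equals $4\delta$ at $X^\delta$ and lies in $[2\delta,6\delta]$ at $Y$. The product lies between $(1-\delta/10)^n$ and $(1+\delta/10)^n$. The ratio $\det Y_{MM}/\det B$ lies between $(1-\delta/20)^n$ and $(1+\delta/20)^n$. Now use $n\delta\le1$. □

Define
$$Z^\delta=W(X^\delta)\bar Z_{EE}W(X^\delta)^T,\qquad C^\delta=Z^\delta+\bar S-X^\delta,\qquad \bar C=\bar Z+\bar S-\bar X.$$
Then $Z^\delta\succeq0$, $X^\delta Z^\delta=0$ and $\|C^\delta-\bar C\|=O(\delta)$. The point
$$\bar z=(\bar X-\sigma\bar Z,\ \bar X-\sigma\bar S)$$
is a fixed point for the cost $\bar C$. Both $\|\bar C\|$ and $\|\bar z\|$ are $O(n)$.

### 5.2 Entering and leaving the slow region

The cost $\bar C$ has more than one fixed point. A symmetry determines which one the algorithm approaches.

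**Lemma 5** *For the cost $\bar C$, let $z^0=0$ or $z^0=-\frac\sigma2(\bar C,\bar C)$. Then $\|z^k-\bar z\|=O(nk^{-1/4})$ whenever $nk^{-1/4}$ is below a suitable constant.*

*Proof.* Put $e=nk^{-1/4}$ and omit the index $k$. By (8), (12) and (13), the three matrices
$$X-\bar X,\qquad Y-\bar X,\qquad (Z-\bar Z)+(S-\bar S)$$
have norm $O(e)$. For small $e$, the matrix $Y$ is positive on $\Gamma$, so $S$ vanishes there. Hence $Z_{11}-\bar Z_{11}$ and $Z_{nn}-\bar Z_{nn}$ are $O(e)$.

Interchanging the indices $1$ and $2$ fixes $\bar C$ and $z^0$, and it commutes with $\Pi_{\mathcal K}$ and $P$. It therefore fixes every iterate, so $Z_{2n}=Z_{1n}$. Lemma 4(ii) now gives
$$(1-W_{21})Z_{1n}=W_{2n}Z_{nn}.$$
The same equation holds for $\bar X$ and $\bar Z$, and $W(\bar X)_{21}=-1$. Thus $Z_{1n}-\bar Z_{1n}=O(e)$. By Lemma 4(ii), $\|Z-\bar Z\|=O(e)$, and then $\|S-\bar S\|=O(e)$. □

Put $a_0=\min\{1,\sigma\}/2$ and $\mathcal U=\{z:\|z-\bar z\|\le a_0\}$. For $z\in\mathcal U$, each of $X,Y,Z,S$ is within $1/2$ of its value at $\bar z$. So $\operatorname{rank}Z\ge2$, and $S$ is positive off $\Gamma$. By complementarity and Lemma 4(i),
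$$\chi(X)=0\quad\text{and}\quad Y\text{ vanishes off }\Gamma\qquad(z\in\mathcal U). \tag{14}$$

**Lemma 6** *Fix $c_1\in(0,1]$ and let $\delta=c_1n^{-4}$. For large $n$ and every cost $C$ with $\|C-C^\delta\|\le\delta/20$, the following statements hold, with constants independent of $c_1$.*

*(i). There is a point $\hat z$ with $\|\hat z-\bar z\|=O(\delta)$ and $\|v(\hat z)\|\le8\tau$.*

*(ii). Every $z\in\mathcal U$ satisfies $\|v(z)\|\ge c\tau$.*

*Proof.* (i). Let $\hat X$ be the projection of $\bar S-C$ onto the cone of positive semidefinite matrices that vanish off $\Gamma^+$. The projection of $\bar S-C^\delta=X^\delta-Z^\delta$ onto this cone is $X^\delta$. Hence $\|\hat X-X^\delta\|\le\delta/20$.

The cone contains the positive definite matrix $I$, so multipliers exist:
$$\hat X+C-\bar S=\hat Z+\Lambda,\qquad \hat Z\succeq0,\qquad \hat X\hat Z=0,\qquad \Lambda=0\text{ on }\Gamma^+.$$
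Since $E\times E\subset\Gamma^+$, we have $\hat Z_{EE}=\bar Z_{EE}+O(\delta)$. Lemma 4(ii) gives $\|\hat Z-\bar Z\|=O(\delta)$, and therefore $\|\Lambda\|=O(\delta)$.

Let $\hat S=\bar S+\Lambda$, and obtain $\hat Y$ from $\hat X$ by setting the entries $(1,n)$ and $(n,1)$ to zero. These two matrices are nonnegative and have disjoint supports. Thus
$$\hat z=(\hat X-\sigma\hat Z,\ \hat Y-\sigma\hat S)$$
has associated matrices $\hat X,\hat Y,\hat Z,\hat S$, and $\|\hat z-\bar z\|=O(\delta)$. By (12) and (14),
$$\|v(\hat z)\|=|\hat X_{1n}|=|\chi(\hat X)-\chi(\hat Y)|=|\chi(\hat Y)|.$$
Finally $\|\hat Y-X^\delta\|\le\delta/20+4\sqrt2\,\tau\le\delta/10$, so Lemma 4(iii) applies.

(ii). We may assume $\|v(z)\|\le\tau$. Applying (13) to $z$ and $\hat z$ gives $\|X-\hat X\|=O(\sqrt\tau)$. Since $\det B\ge3^{n-2}$, we have $\sqrt\tau=o(\delta)$. Together with (12), this yields $\|Y-X^\delta\|\le\delta/10$ for large $n$. By (14) and Lemma 4,
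$$\tau\le|\chi(Y)|=|\chi(Y)-\chi(X)|\le c\|Y-X\|\le c\|v(z)\|.\qquad\square$$

**Theorem 2** *Let $\varphi=\mathcal I$, $m=0$ and $L=0$, and fix admissible $\sigma,\rho$. There is $c>0$ with the following property. For every large $n$ there are a matrix $C_n$ of norm $O(n)$ and a number $\tau_n\in[5^{-n},3^{-n}]$ such that, for every $C$ with $\|C-C_n\|\le cn^{-4}$, Algorithm 1 started at $0$ or at $-\frac\sigma2(C,C)$ satisfies*
$$r_k\ge c\,\tau_n\qquad\text{for all }k\le c/\tau_n.$$
*For every sufficiently small $\varepsilon$, there is $n=\Theta(\log(1/\varepsilon))$ such that $N(\varepsilon)=\Omega(1/\varepsilon)$ throughout this ball.*

*Proof.* By Lemma 5, there is $K=O(n^4)$ such that the $K$th iterate for the cost $\bar C$ is within $a_0/8$ of $\bar z$. Take $\delta=c_1n^{-4}$, $C_n=C^\delta$ and $\tau_n=\tau$. Let $\|C-C_n\|\le\delta/20$.

Replacing $\bar C$ by $C$ moves the starting point by $O(\delta)$ and adds a constant vector of norm $O(\delta)$ to $\mathcal T$. By nonexpansiveness, the $K$th iterate moves by $O(K\delta)=O(c_1)$. Choose $c_1$ small enough that $\|z^K-\bar z\|\le a_0/4$.

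For large $n$, the point $\hat z$ of Lemma 6 is within $a_0/8$ of $\bar z$. For every $z$,
$$\|\mathcal T(z)-\hat z\|\le\|z-\hat z\|+8\rho\tau. \tag{15}$$
Hence $\|z^{K+j}-\bar z\|\le a_0/2+8\rho\tau j$, and $z^{K+j}\in\mathcal U$ for $j\le a_0/(16\rho\tau)$. Lemma 6(ii) and the monotonicity of $r_k$ prove the residual bound.

The bounds on $\det B$ give $\tau_n\in[5^{-n},3^{-n}]$ and $\tau_{n+1}\ge\tau_n/5$ for large $n$. For the last claim, take the largest $n$ with $c\tau_n>\varepsilon$. □

**Remark 4** Independent uniform noise of a suitable width $s=\Theta(n^{-5})$ keeps $C$ in the ball of Theorem 2. Pairing $X+C=Z+S$ with the sum of $I$ and the all-ones matrix shows that $B_R$ holds with $R=O(n^2)$. On these instances, Theorems 1 and 2 give
$$\Omega(1/\varepsilon)\le\mathbb E\,N(\varepsilon)\le O\big(\log^{11}(1/\varepsilon)/\varepsilon\big).$$

**Remark 5** Trapping an orbit near an approximate fixed point is the mechanism behind the slow regions of [9]. The new feature here is that the cone produces an exponentially slow region for a whole ball of costs.

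By (15) and convexity of the norm, the residual bound also holds for every method with $z^{k+1}\in\operatorname{conv}\{z^j,\mathcal T(z^j):j\le k\}$, provided that $\|z^0-\bar z\|\le a_0/4$. This includes averaging and Halpern's iteration for $\mathcal T$, with arbitrary restarts.

## 6 Convergence Analysis with Perturbed Bounds

When $C$, $b$ and $L$ are all perturbed, $\mathcal T$ receives a random shift in every direction. We treat such shifts for a general averaged operator.

An error bound with modulus $K$ gives $O(K^2\log(1/\varepsilon))$ iterations, but this does not control the expectation. For the shifted projection $\Pi_{[-1,1]}+g$ on $\mathbb R$, the modulus on $[-2,2]$ is at least $2/|g|$, which is not even integrable. We therefore count the iterates directly.

### 6.1 A packing property of orbits

By (4), a ball of radius $tr$ around a fixed point contains at most $4t^2/\kappa$ iterates with step length in $(r/2,r]$. The next lemma gives a bound of the same order around every point.

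**Lemma 7** *Consider an orbit of an averaged operator with constant $\kappa$, and let $t\ge1$. Let $I$ be a set of indices such that $r/2<\|h^k\|\le r$ and $\|z^j-z^k\|\le tr$ for all $j,k\in I$. Then $|I|\le612\,t^2/\kappa$.*

*Proof.* We may assume that $r=1$ and that $I$ is finite and nonempty. Put $i_0=\min I$, $i_1=\max I$ and $J=i_1-i_0$. If $J<8t$, the claim is clear.

Otherwise, let $\ell$ be the smallest difference of two elements of $I$ that is at least $8t$, attained by $i$ and $i+\ell$. Any $\ell$ consecutive integers contain at most $8t+1\le9t$ elements of $I$. Hence
$$|I|\le18\,tJ/\ell. \tag{16}$$

Take $\nu=\lceil64\ell/\kappa\rceil$ consecutive blocks of $\ell$ indices, starting at $i$. By (3), $\sum_{k\ge i}\|h^{k+1}-h^k\|^2\le1/\kappa$, so one block contributes at most $1/(64\ell)$. Any two steps in that block differ by at most $1/8$. Their mean is $(z^j-z^{j+\ell})/\ell$ for some $j\ge i$, and its norm is at most $t/\ell\le1/8$. So these steps have norm at most $1/4$. In particular,
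$$\|h^k\|\le1/4\quad\text{for }k\ge i_1+H,\qquad H:=\nu\ell\le65\ell^2/\kappa.$$

Since $\|h^k\|>1/2$ for $k\le i_1$, telescoping gives
$$\sum_{k=0}^{J+H-1}\big(\|h^{i_0+k}\|-\|h^{i_1+k}\|\big)=\sum_{k=0}^{J-1}\big(\|h^{i_0+k}\|-\|h^{i_1+H+k}\|\big)\ge\frac J4.$$
By (3) and the Cauchy–Schwarz inequality, $\kappa J^2\le16t^2(J+H)$. With $y=\kappa J/(t\ell)$ and $\ell\ge8t$, this gives $y^2\le2y+1040$. Thus $y\le34$, and (16) proves the lemma. □

### 6.2 The expected number of iterations

The next proof uses Minty's change of variables, which is standard in the differentiability theory of monotone maps [17]. It also uses the integral of a maximum of Gaussian densities, known as the Wills functional or Shtarkov integral [18].

**Theorem 3** *Let $\mathcal G:\mathbb R^d\to\mathbb R^d$ be averaged with constant $\kappa$, and let $g$ be Gaussian with mean zero and covariance $s^2I$. Let $z^{k+1}=\mathcal Gz^k+g$, where $z^0$ may depend on $g$. Let $\widetilde N(\varepsilon)$ count the steps longer than $\varepsilon$. Let $\widetilde B_R$ be the event that $z^0$ and some fixed point of $\mathcal G+g$ have norm at most $R$. Then, with an absolute constant $c$,*
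$$\mathbb E[\widetilde N(\varepsilon);\widetilde B_R]\le\frac c\kappa\Big(1+\frac{dR^2}{s^2}\Big)\log\Big(2+\frac s\varepsilon\Big).$$

*Proof.* Let $\phi_t$ be the centered Gaussian density with covariance $t^2I$. Put
$$\mathcal M=\mathcal I-\mathcal G,\qquad \beta=\min\Big\{1,\frac{s}{3R\sqrt d}\Big\},\qquad \psi=\phi_{s\sqrt{1+1/d}}.$$
Write $z(\xi)=(\mathcal M+\beta\mathcal I)^{-1}\xi$. For $0<r\le s/\sqrt d$, define
$$\Psi_r(g)=\int\phi_r\big(\mathcal Mz(\xi)-g\big)\psi(\xi)\,d\xi.$$
By Fubini's theorem, $\int\Psi_r(g)\,dg=1$.

Fix an outcome in $\widetilde B_R$, so that $\|z^k\|\le3R$ for all $k$. The set $I=\{k:r/2<\|h^k\|\le r\}$ is finite by (4). We claim that
$$|I|\,\phi_s(g)\le\frac{c}{\kappa\beta^2}\Psi_r(g). \tag{17}$$
Assume $I$ is nonempty. For $k\in I$ put $f_k(\xi)=\phi_r(\xi-g-\beta z^k)$, and let $f=\max_{k\in I}f_k$. We need three estimates.

First, let $z=z(\xi)$. Since $\mathcal M$ is monotone and $h^k=\mathcal Mz^k-g$,
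$$\begin{aligned}\|\xi-g-\beta z^k\|^2&=\|\mathcal Mz-g+\beta(z-z^k)\|^2\\&\ge\|\mathcal Mz-g\|^2+2\beta\langle h^k,z-z^k\rangle+\beta^2\|z-z^k\|^2\\&\ge\|\mathcal Mz-g\|^2-r^2.\end{aligned}$$
Therefore
$$\int f\psi\le e^{1/2}\Psi_r(g). \tag{18}$$

Second, by Lemma 7, at most $c\,l^2/(\kappa\beta^2)$ indices $k\in I$ satisfy $\|z^k-z^j\|\le lr/\beta$, for any $j$ and any integer $l\ge1$. Summing over $l$ gives
$$\int\Big(\sum_{k\in I}\sqrt{f_k}\Big)^2=\sum_{j,k\in I}\exp\Big(-\frac{\beta^2\|z^j-z^k\|^2}{8r^2}\Big)\le\frac{c|I|}{\kappa\beta^2}. \tag{19}$$

Third, the second moment of $f_k$ satisfies
$$\|g+\beta z^k\|^2+dr^2\le(1+1/d)(\|g\|^2+s^2)+s^2.$$
Hence $\int f_k\log\psi\ge\log\phi_s(g)-3/2$. Jensen's inequality gives
$$\int f_k\sqrt\psi\ge e^{-3/4}\sqrt{\phi_s(g)}. \tag{20}$$

Now $\sum_kf_k\le\sqrt f\sum_k\sqrt{f_k}$. By the Cauchy–Schwarz inequality and (18)–(20),
$$e^{-3/2}|I|^2\phi_s(g)\le\Big(\int f\psi\Big)\int\Big(\sum_k\sqrt{f_k}\Big)^2\le\frac{c|I|}{\kappa\beta^2}\Psi_r(g).$$
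This proves (17). Integrating it gives $\mathbb E[|I|;\widetilde B_R]\le c/(\kappa\beta^2)$.

Apply this bound to each scale $r=2^j\varepsilon\le s/\sqrt d$ with $j\ge1$. There are at most $\log_2(2+s/\varepsilon)$ such scales. Steps at the remaining scales are longer than $s/(2\sqrt d)$, and (4) bounds their total number by $16dR^2/(\kappa s^2)$. □

**Proposition 1** *Let $d\ge2$ and $R\ge8s\sqrt d$. There are an operator $\mathcal G$ with $\kappa=1$ and a starting point depending on $g$ such that, with an absolute constant $c>0$,*
$$\liminf_{\varepsilon\to0}\frac{\mathbb E[\widetilde N(\varepsilon);\widetilde B_R]}{\log(1/\varepsilon)}\ge c\,\frac{dR^2}{s^2}.$$

*Proof.* Put $a=R/(2\sqrt d)$, and let $A$ be skew-symmetric with $A_{ij}=1$ for $i<j$. For small $\omega>0$, let $\mathcal G$ be the resolvent of the sum of $\omega A$ and the normal cone operator of $[-a,a]^d$.

For $i<j$, consider the event defined by the following conditions:

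- $\|g\|\le R/4$, and $|g_l|>\omega da$ for $l\ne i,j$;
- there is $x$ with $x_l=a\operatorname{sign}g_l$ for $l\ne i,j$, with $|x_i|,|x_j|<a$, and with $(g_i,g_j)=\omega((Ax)_i,(Ax)_j)$.

Given the other coordinates, the second condition puts $(g_i,g_j)$ in a square of side $2\omega a$ inside $[-\omega da,\omega da]^2$. So these events are disjoint. For small $\omega$, each has probability at least $c\omega^2a^2/s^2$.

On such an event, $z^*=x+g$ is a fixed point of norm at most $3R/4$. Near $z^*$, the iteration acts on displacements in the $(i,j)$ plane as a rotation times $(1+\omega^2)^{-1/2}$. Start at a small nonzero displacement in this plane. Then $\liminf\widetilde N(\varepsilon)/\log(1/\varepsilon)\ge2/\omega^2$. Sum over the $\binom d2$ events and apply Fatou's lemma. □

**Theorem 4** *Fix $\varphi$ and $\mathcal A$. Let $(C,b,L)$ be Gaussian with arbitrary mean and covariance $s^2\mathcal I$ on $\mathcal S^n\times\mathbb R^m\times\mathcal S^n$. Then Algorithm 1 satisfies*
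$$\mathbb E[N(\varepsilon);B_R]\le c\Big(1+\frac{n^2R^2}{s^2}\Big)\log\Big(2+\frac s\varepsilon\Big),$$
*where $c$ depends only on $\sigma,\rho,\lambda$ and the operator norm $\|\mathcal A\|$.*

*Proof.* Let $\mathcal T_0$ be the iteration map for $(C,b,L)=0$. It is averaged by Lemma 1. The definition of $v$ gives
$$\mathcal T=\mathcal T_0+\rho\,\mathcal H^\dagger(L,b)-\rho\sigma P(C,0),$$
where $\mathcal H^\dagger$ is the pseudoinverse. The two random terms are independent and lie in complementary orthogonal subspaces.

On $\ker\mathcal H$, the covariance of $P(C,0)$ is $(s^2/2)\mathcal I$. Since $\mathcal H$ is surjective and $\|\mathcal H\|^2\le2+\|\mathcal A\|^2$, the covariance of $\mathcal H^\dagger(L,b)$ on $(\ker\mathcal H)^\perp$ is at least $s^2(2+\|\mathcal A\|^2)^{-1}\mathcal I$. After enlarging the probability space, we can therefore write the shift as a sum $g+g'$ of independent vectors, where $g$ is centered Gaussian with covariance $s_1^2\mathcal I$ and
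$$s_1=\rho s\min\big\{\sigma/\sqrt2,\ (2+\|\mathcal A\|^2)^{-1/2}\big\}.$$
Condition on $g'$ and apply Theorem 3 to $\mathcal T_0+g'$, with $d=n(n+1)$ and step tolerance $\rho\varepsilon$. Any further randomness in $z^0$ is harmless, because (17) holds for all starting points of norm at most $R$ simultaneously. □

## 7 Conclusion

For fixed parameters and problems of bounded size, the projection algorithm needs order $\varepsilon^{-2}$ iterations in the worst case. Its smoothed complexity is of order $\varepsilon^{-1}$ when the cost is perturbed, and it is $O(\log(1/\varepsilon))$ when the right-hand side and the entrywise bounds also receive Gaussian noise. The exact doubly nonnegative cone is enough to force the exponent in the middle case, even with a strongly convex objective and no equations.

These results do not cover the adaptive penalty rule used in the experiments of [1]. We do not know whether some adaptive rule has smoothed complexity polynomial in $n$ and $\log(1/\varepsilon)$ on the exact cone.

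## References

1. Chang X., Bai J., Liu S., Deng Z., A projection algorithm based on KKT conditions for convex quadratic semidefinite programming with nonnegative constraints, manuscript.
2. Wen Z., Goldfarb D., Yin W., Alternating direction augmented Lagrangian methods for semidefinite programming, Math. Program. Comput. 2 (2010) 203–230.
3. Sun D., Toh K.-C., Yang L., A convergent 3-block semi-proximal alternating direction method of multipliers for conic programming with 4-type constraints, SIAM J. Optim. 25 (2015) 882–915.
4. Davis D., Yin W., A three-operator splitting scheme and its optimization applications, Set-Valued Var. Anal. 25 (2017) 829–858.
5. Davis D., Yin W., Convergence rate analysis of several splitting schemes, arXiv:1406.4834.
6. Han D., Sun D., Zhang L., Linear rate convergence of the alternating direction method of multipliers for convex composite quadratic and semi-definite programming, arXiv:1508.02134.
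7. Kang S., Jiang X., Yang H., Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity, Math. Program. (2026), arXiv:2503.20142.
8. Jiang X., Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming, arXiv:2607.08035.
9. Kang S., Yang H., Afterimage slow regions in first-order methods for linear conic programming, arXiv:2609.09449.
10. Cui Y., Liang L., Sun D., Toh K.-C., On degenerate doubly nonnegative projection problems, arXiv:2009.11272.
11. Lieder F., On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.
12. Spielman D.A., Teng S.-H., Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.
13. Anagnostides I., Sandholm T., Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis, arXiv:2410.21636.
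14. Xiong Z., High-probability polynomial-time complexity of restarted PDHG for linear programming, arXiv:2501.00728.
15. Bauschke H.H., Combettes P.L., Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.
16. Beier R., Vöcking B., Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.
17. Alberti G., Ambrosio L., A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999) 259–316.
18. Mourtada J., Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279.
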